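# A Short Proof of Finite Termination for the Dual Penalty Algorithm of Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pınar's dual penalty algorithm follows the minimizers of a quadratic penalty function as the penalty parameter decreases. We give a short, self-contained proof that, in exact arithmetic, it stops after finitely many steps with a primal-dual optimal pair whenever the primal and dual programs are both feasible. The proof rests on one identity: the duality gap tested by the algorithm is minus the squared least-squares residual of the active constraints, divided by the parameter. No perturbation theorem, analysis of limiting sign patterns, or rank assumption is needed. Finiteness of the inner Newton iteration is proved as well. The same argument yields Pınar's characterization of the dual optimal set.

**Key Words.** Linear programming, quadratic penalty functions, finite termination, least squares, least-norm solutions.

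## 1. Introduction

In Ref. 1, Pınar gave a finite penalty algorithm for the linear programs

$$\text{(P)}\qquad \min\ c^Tx,\quad \text{s.t. } Ax=b,\ x\ge 0,$$

$$\text{(D)}\qquad \max\ -b^Ty,\quad \text{s.t. } r(y):=A^Ty+c\ge 0,$$

where $A$ is an $m\times n$ matrix with columns $a_1,\dots,a_n$. Let $v(y)=\max\{-r(y),0\}$, taken componentwise, and let $\|\cdot\|$ be the 2-norm. For decreasing values of $t>0$, the algorithm solves

$$\text{(CD)}\qquad \min_y\ H(y,t):=t\,b^Ty+\tfrac12\|v(y)\|^2$$

by a Newton method and extrapolates the minimizer linearly to $t=0$. It combines the continuation method of Madsen, Nielsen, and Pınar (Ref. 2) with the least-norm approach of Mangasarian (Ref. 3). A related finite algorithm appears in Ref. 4.

The main theorem of Ref. 1, Theorem 3.3 there, says that the algorithm terminates with a primal-dual optimal pair. Its proof has four ingredients:

- the theorem that a small quadratic perturbation of (P) selects the least-norm solution (Refs. 3 and 5; see Ref. 6 for the exact threshold over a polytope);
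- the constancy, for small $t$, of the family of sign patterns of the minimizers;
- a theorem on the extrapolated point, Theorem 3.2 there, whose proof is deferred to another paper because of its length;
- the finiteness of the Newton method of Madsen and Nielsen (Ref. 7).

We replace the first three ingredients by the identity (5) below and prove the fourth directly. The identity shows that the duality gap vanishes exactly when the active constraints can be satisfied as equations. There are finitely many active sets, so the residual of an inconsistent one is bounded away from zero. Hence, a nonzero gap is impossible for small $t$. A step with zero gap either ends the algorithm or enlarges the active set, and termination follows by counting.

We assume only that (P) and (D) are feasible, which is necessary for an optimal pair to exist, and that arithmetic is exact. The assumption $\operatorname{rank}A=m$ of Ref. 1 is dropped. The proofs use elementary linear algebra and calculus, and do not invoke the strong duality theorem.

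Several steps are not new. Lemma 2.1 is the known duality between (CD) and the perturbed primal problem (Ref. 3). The enlargement of the active set in Lemma 2.3 is the mechanism of Lemma 3.2 of Ref. 1. The proof of Lemma 3.1, in which the directions tend to zero and the active sets then grow, follows the pattern of Han's argument for linear inequalities (Ref. 8); see Refs. 7 and 9 for the Huber function. The simplification lies in using (5) to decide when the gap vanishes.

## 2. Penalty Minimizers and Optimal Solutions

For an index set $I$, let $A_I$ and $r_I$ consist of the corresponding columns of $A$ and components of $r$. Empty sums are zero. The active set at $y$ is

$$I(y)=\{i: r_i(y)\le 0\}.$$

The function $H(\cdot,t)$ is convex and piecewise quadratic, with Lipschitz continuous gradient

$$H'(y,t)=tb-Av(y)=tb+A_Ir_I(y),\qquad I=I(y).\tag{1}$$

Its set of minimizers is denoted by $U_t$. Lemma 3.1, whose proof uses only Lemma 2.1(a), shows that $U_t$ is nonempty.

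Whenever $Ax=b$, we have

$$c^Tx+b^Ty=x^Tr(y).\tag{2}$$

This duality gap is nonnegative for a feasible pair. Thus, a feasible pair with zero gap is optimal. We fix a feasible pair $(\hat x,\hat y)$ and call its gap $\gamma$.

### 2.1. Minimizers of (CD)

Let $q_t(x)=c^Tx+\tfrac t2\|x\|^2$.

**Lemma 2.1.** Let $t>0$.

(a) $H(\cdot,t)$ is bounded below.

(b) If $y\in U_t$, then $x_t:=v(y)/t$ is the unique minimizer of $q_t$ on the feasible set of (P). In particular, if $x_t$ solves (P), it is the solution of least norm.

(c) $\|tx_t\|^2\le t^2\|\hat x\|^2+2t\gamma$.

*Proof.* For any $y$ and any feasible $x$, (2) gives

$$H(y,t)+tq_t(x)=\tfrac12\|v(y)-tx\|^2+t\,x^T\big(r(y)+v(y)\big).\tag{3}$$

Both terms on the right are nonnegative, which proves (a). If $y\in U_t$, then $x_t$ is feasible by (1). The right side of (3) vanishes at $x=x_t$ and at no other feasible point, which proves (b). Finally, (c) follows from $q_t(x_t)\le q_t(\hat x)$ and $c^Tx_t\ge -b^T\hat y$. □

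### 2.2. Duality Gap as a Least-Squares Residual

For each index set $I$, define

$$\rho_I=\min_w\|r_I(w)\|.$$

Let $\rho$ be the smallest positive number among the $\rho_I$, or $\rho=1$ if there is none. Choose $\tau>0$ so small that

$$\tau^2\|\hat x\|^2+2\tau\gamma<\rho^2.$$

Given $y\in U_t$ and $I=I(y)$, the algorithm forms

$$z=y+td,\qquad\text{where } A_IA_I^Td=b.\tag{4}$$

The system is solvable, because (1) places $b$ in the range of $A_I$, which is the range of $A_IA_I^T$. Any solution $d$ may be used.

**Lemma 2.2.** We have $\|r_I(z)\|=\rho_I$ and

$$c^Tx_t+b^Tz=-\rho_I^2/t.\tag{5}$$

If $t\le\tau$, this gap is zero.

*Proof.* By (1) and (4),

$$A_Ir_I(z)=A_Ir_I(y)+tA_IA_I^Td=-tb+tb=0.$$

These are the normal equations for minimizing $\|r_I(\cdot)\|$, so $\|r_I(z)\|=\rho_I$. They also show that $r_I(z)$ is orthogonal to $r_I(z)-r_I(y)=tA_I^Td$. The vector $tx_t$ equals $-r_I(y)$ on $I$ and vanishes elsewhere. Hence, by (2),

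$$t\,(c^Tx_t+b^Tz)=-r_I(y)^Tr_I(z)=-\|r_I(z)\|^2.$$

If $t\le\tau$, Lemma 2.1(c) gives $\rho_I\le\|r_I(y)\|=\|tx_t\|<\rho$. Therefore, $\rho_I=0$. □

**Lemma 2.3.** Suppose that the gap (5) is zero and that $z$ is infeasible in (D). Then, there is a smallest $\alpha^*>0$ at which a component of $r(y+\alpha td)$ changes sign, and $\alpha^*<1$. With

$$y^+=y+\alpha^*td,\qquad t^+=(1-\alpha^*)t,\tag{6}$$

we have $y^+\in U_{t^+}$, $x_{t^+}=x_t$, and $I(y^+)\supsetneq I(y)$.

*Proof.* By Lemma 2.2, $r_I(z)=0$. Consider

$$r(y+\alpha td)=(1-\alpha)r(y)+\alpha r(z),\qquad 0\le\alpha\le1.$$

The components in $I$ are multiplied by $1-\alpha$. The others start positive, and at least one of them ends negative. Thus, $0<\alpha^*<1$. At $\alpha^*$, the components outside $I$ are nonnegative and at least one is zero. It follows that $I(y^+)\supsetneq I$ and $v(y^+)=(1-\alpha^*)v(y)$. By (1),

$$H'(y^+,t^+)=(1-\alpha^*)H'(y,t)=0,$$

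and $x_{t^+}=v(y^+)/t^+=x_t$. □

### 2.3. Description of the Dual Optimal Set

The next result contains the perturbation theorem and the characterization in Theorem 2.2 of Ref. 1. It is not needed in Section 3. Let $Y$ be the optimal set of (D). Let $S_t$ be the support of $x_t$, so that $S_t=\{i:r_i(y)<0\}$ for every $y\in U_t$.

**Theorem 2.1.** Let (P) and (D) be feasible.

(a) For $0<t\le\tau$, $x_t$ is the least-norm solution $x^*$ of (P). In particular, $S_t$ is constant on $(0,\tau]$.

(b) Let $(0,\bar t\,]$ be any interval on which $S_t$ is constant, with value $S$. Let $0<t\le\bar t$, $y\in U_t$, and $A_SA_S^Td=b$. Then,

$$Y=\big(y+td+\ker A_S^T\big)\cap\{w: r_i(w)\ge0\text{ for all } i\notin S\}.$$

*Proof.* (a) Starting from a point of $U_t$, repeat the step (6) as long as $z$ is infeasible. The gap is always zero by Lemma 2.2. By Lemma 2.3, the primal vector does not change and the active set grows. After at most $n$ steps, we obtain a feasible $z$ having zero gap with $x_t$. Thus, $x_t$ and $z$ are optimal, and $x_t=x^*$ by Lemma 2.1(b).

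(b) By (a) and its proof, $S$ is the support of $x^*$, the set $Y$ is nonempty, and the optimal gap is zero. By (2), $Y$ consists of the feasible points $w$ with $r_S(w)=0$. In particular, the system $r_S(w)=0$ is consistent. Since $A_Sr_S(y)=-tb$, the point $y+td$ satisfies the normal equations of this system, and hence solves it. The solution set of the system is therefore $y+td+\ker A_S^T$. □

## 3. Penalty Algorithm and Its Termination

### 3.1. Minimization for a Fixed Parameter

The inner iteration of Ref. 1 is as follows. At the current point $y$, let

$$I=I(y),\qquad C=A_IA_I^T,\qquad g=-H'(y,t).$$

If $g=0$, stop. If $Ch=g$ is consistent, let $h$ be its minimum-norm solution. Otherwise, let $h$ be the orthogonal projection of $g$ on $\ker C$. Replace $y$ by $y+\lambda h$, where $\lambda\ge0$ minimizes

$$\varphi(\lambda)=H(y+\lambda h,t).$$

Such a $\lambda$ exists, because $\varphi$ is continuous, bounded below, and made of finitely many quadratic pieces.

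**Lemma 3.1.** For any $t>0$ and any starting point, the iteration stops after finitely many steps at a point of $U_t$.

*Proof.* Suppose that it never stops. Let $L>0$ be a Lipschitz constant of $H'(\cdot,t)$. Let $\mu\in(0,1]$ be a lower bound for the positive eigenvalues of all the matrices $A_IA_I^T$. Both choices of $h$ satisfy $g^Th\ge\mu\|h\|^2>0$. Comparison with the step $\lambda=\mu/L$ shows that each line search lowers $H$ by at least $\mu^2\|h\|^2/(2L)$. By Lemma 2.1(a), $h\to0$.

Discard finitely many iterates, so that each remaining active set is visited infinitely often. Let $I$ be one of these sets. By (1), the projection of $g$ on $\ker C=\ker A_I^T$ equals that of $-tb$. If it were nonzero, $h$ would equal this fixed vector at every visit, contrary to $h\to0$. Hence, $Ch=g$ at every visit, that is,

$$A_Iu=-tb,\qquad\text{where } u=r_I(y+h).$$

The vector $u$ is the same at all visits, since the difference of two such vectors lies both in $\ker A_I$ and in the range of $A_I^T$. Moreover,

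$$u=r_I(y)+A_I^Th\le A_I^Th\to0,$$

so $u\le0$. Therefore, the indices in $I$ stay active on the segment from $y$ to $y+h$. For $0\le\lambda\le1$, this gives

$$H'(y+\lambda h,t)=-(1-\lambda)g+\sum_{j\notin I}\min\{r_j(y+\lambda h),0\}\,a_j.\tag{7}$$

Some $j\notin I$ has $r_j(y+h)<0$. Otherwise, $y+h\in U_t$ by (7), and the line search would end at a minimizer. Each such $j$ has $a_j^Th<0$, because $r_j(y)>0$. Thus, (7) gives $\varphi'(0)<0<\varphi'(1)$, and the line search returns $\lambda\in(0,1)$ with $\varphi'(\lambda)=0$.

Since $(1-\lambda)g^Th>0$, the sum in (7) is nonzero at this $\lambda$. A new index has therefore become active, and none has left. The active set grows strictly at every remaining iteration, which is impossible. □

### 3.2. Updating the Parameter

The algorithm starts from any $t_0>0$ and any point. In each pass, it computes $y\in U_t$ by the iteration of Section 3.1, started at the current point. It then forms $x_t=v(y)/t$ and the point $z$ of (4). If the gap $c^Tx_t+b^Tz$ is zero and $z$ is feasible in (D), it stops and returns $(x_t,z)$. Otherwise, it prepares the next pass as follows.

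**Case 1.** The gap is zero and $z$ is infeasible. Replace $(y,t)$ by the pair $(y^+,t^+)$ of (6).

**Case 2.** The gap is nonzero. Replace $t$ by any number in $(0,0.9t]$, and $y$ by any point.

The bisection rule of Ref. 1 is one admissible choice in Case 2. Ref. 1 also provides a fallback in Case 1 for use when no component changes sign. By Lemma 2.3, the fallback is never invoked.

### 3.3. Finite Termination

**Theorem 3.1.** Let (P) and (D) be feasible. In exact arithmetic, the algorithm stops after finitely many Newton steps and parameter updates. It returns the least-norm solution of (P) and an optimal solution of (D). The number of passes is at most $(n+1)(N+1)$, where $N$ is the least nonnegative integer with $0.9^Nt_0\le\tau$.

*Proof.* Each pass is finite by Lemma 3.1.

The parameter never increases, and Case 2 multiplies it by at most $0.9$. By Lemma 2.2, Case 2 requires $t>\tau$. Hence, it occurs at most $N$ times.

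After Case 1, the new point is already a minimizer by Lemma 2.3, so the Newton iteration leaves it unchanged. Its active set is strictly larger than before. Hence, Case 1 occurs at most $n$ times in succession.

The algorithm therefore stops within $(n+1)(N+1)$ passes. The returned pair is feasible and has zero gap, so it is optimal. Its primal member has least norm by Lemma 2.1(b). □

**Remark 3.1.** In Ref. 1, the parameter is said to become small because it decreases strictly. This requires a further argument, since the factors $1-\alpha^*$ have no a priori bound away from 1. The count above avoids the issue: it needs no estimate of $\alpha^*$, because Lemma 2.3 holds for every $t>0$.

## References

1. PINAR, M. Ç., *Piecewise-Linear Pathways to the Optimal Solution Set in Linear Programming*, Journal of Optimization Theory and Applications, Vol. 93, pp. 619–634, 1997.
2. MADSEN, K., NIELSEN, H. B., and PINAR, M. Ç., *A New Finite Continuation Algorithm for Linear Programming*, SIAM Journal on Optimization, Vol. 6, pp. 600–616, 1996.
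3. MANGASARIAN, O. L., *Normal Solutions of Linear Programs*, Mathematical Programming Study, Vol. 22, pp. 206–216, 1984.
4. PINAR, M. Ç., *Linear Programming via a Quadratic Penalty Function*, Mathematical Methods of Operations Research, Vol. 44, pp. 345–370, 1996.
5. MANGASARIAN, O. L., and MEYER, R. R., *Nonlinear Perturbation of Linear Programs*, SIAM Journal on Control and Optimization, Vol. 17, pp. 745–752, 1979.
6. GONZÁLEZ-SANZ, A., and NUTZ, M., *Quantitative Convergence of Quadratically Regularized Linear Programs*, arXiv:2408.04088, 2024.
7. MADSEN, K., and NIELSEN, H. B., *Finite Algorithms for Robust Linear Regression*, BIT, Vol. 30, pp. 682–699, 1990.
8. HAN, S. P., *Least-Squares Solution of Linear Inequalities*, Technical Report 2141, Mathematics Research Center, University of Wisconsin, Madison, 1980.
9. CHEN, B., and PINAR, M. Ç., *On Newton's Method for Huber's Robust M-Estimation Problems in Linear Regression*, BIT, Vol. 38, pp. 674–684, 1998.
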